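# Optimal pavings for guaranteed enclosures of the mass transportation cost

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal cost of a transportation problem can be enclosed by paving the two domains and solving two linear programs, built on the least and greatest values of the cost over pairs of cells. We ask how narrow this enclosure can be when the $N$ cells of each paving are chosen freely. The measures are absolutely continuous on a cube of $\mathbb R^d$. For the cost $|x-y|^p$ with $p\ge 2d/(d+1)$ and any two distinct measures, the best width has exact order $N^{-2/(d+1)}$. For $1<p<2d/(d+1)$, it has order $N^{-p/d}$ whenever the optimal plan leaves some mass at rest. For $C^2$ costs and bounded densities, the width $O(N^{-2/(d+1)})$ is reached by convex cells computed from one coarse linear program. Under nondegeneracy conditions, no Borel cells have a better order, and boxes cannot beat $N^{-1/d}$. The obstruction comes from the upper bound alone: for every continuous cost, the best lower bound has error $O(1/N)$ in any dimension. We find its exact constant for $C^1$ costs whose two partial gradients are nonzero almost everywhere for an optimal plan.

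**Keywords** Optimal transportation · Interval arithmetic · Guaranteed bounds · Anisotropic pavings · Quantization

## 1 Introduction

Let $\mu$ and $\nu$ be absolutely continuous probability measures on $X=Y=[0,1]^d$, and let $c$ be a continuous cost. The Kantorovich problem is

$$\mathcal T=\min_{\pi\in\Gamma(\mu,\nu)}\int_{X\times Y}c\,d\pi, \tag{1}$$

where $\Gamma(\mu,\nu)$ is the set of plans with marginals $\mu$ and $\nu$. Delanoue, Lhommeau and Lucidarme [7] pave $X$ and $Y$, bound $c$ on each pair of cells, and solve two finite linear programs. The result is an enclosure

$$\underline{\mathcal T}\le\mathcal T\le\overline{\mathcal T}.$$

Their examples use regular grids, which give a width $O(N^{-1/d})$ with $N$ cells when $c$ is Lipschitz. Their definition of a paving, however, allows cells of any shape. This raises the question studied here: *how narrow can the enclosure be made with $N$ cells?*

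Our main contribution is to answer it, and to show that the two ends of the enclosure behave differently.

The lower bound is treated in Section 3. For every continuous cost, its error can be made $O(1/N)$ in any dimension. If $c$ is $C^1$ and both partial gradients are nonzero almost everywhere for an optimal plan, we obtain the exact constant (Theorem 1).

The upper bound is treated in Section 4. Under a local rank condition on $c$, no paving has an error of smaller order than $N^{-2/(d+1)}$ (Theorem 2). The condition holds for $|x-y|^p$ whenever $p>0$ and $\mu\ne\nu$. For $C^1$ costs, pavings by boxes are limited to $N^{-1/d}$, however adaptive they are, if all coordinates of $\nabla_xc$ are nonzero on a set charged by an optimal plan (Proposition 1).

Section 5 gives matching pavings. For $C^2$ costs and bounded densities, one coarse linear program produces convex cells with width $O(N^{-2/(d+1)})$ (Theorem 3). No regularity of the solution is needed. For $|x-y|^p$, the best exponent valid for all absolutely continuous measures is $\min\{p/d,\,2/(d+1)\}$ (Theorem 4 and Corollary 1). The pavings of Theorems 1 and 4 depend on the solution of (1), so these two are existence results.

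Cellwise extrema of the cost were used on the real line by Dubuc and Kagabo [8], and the lower bound appears on regular grids in [2]. Second-order estimates in the mesh size are known for other discretizations, such as the nodal scheme of Bartels and Hertzog [1] and, under a growth condition, the certificates of Maggioni [12]. Those methods use more than the range of $c$ on each pair of cells, and our impossibility results do not apply to them.

The closest work is in approximation theory. O. Davydov [4] showed that step functions on $N$ convex cells approximate a smooth function with order $N^{-2/(d+1)}$. Theorem 3 borrows his cells, which are cubes cut into slabs. The number $2d/(d+1)$ also occurs in [5], as a necessary Sobolev smoothness for this order. The optimality proved in [4] depends on convexity of the cells, since level sets give the order $1/N$. Theorem 2 holds for all Borel cells, and its obstruction comes from the coupling between the two pavings.

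We know of no earlier result on the best order of these enclosures over free pavings.

## 2 Pavings and potentials

This section fixes the notation and gives the estimate used in all our constructions. We write $\lambda$ for Lebesgue measure, $\mu=f\lambda$, $\nu=g\lambda$, and $\operatorname{osc}=\sup-\inf$.

**Definition 1** A *paving* of $X$ is a finite family $\{X_i\}_{i\le n}$ of Borel subsets of $X$ which cover $\mu$-almost all of $X$ and have $\mu$-negligible pairwise intersections. Cells of zero mass are discarded. Pavings $\{Y_j\}_{j\le m}$ of $Y$ are defined with $\nu$.

Put $\mu_i=\mu(X_i)$ and $\nu_j=\nu(Y_j)$. Let $\underline c_{ij}$ and $\overline c_{ij}$ be the infimum and supremum of $c$ on $X_i\times Y_j$. A nonnegative matrix $(\pi_{ij})$ is *feasible* if its row sums are $\mu_i$ and its column sums are $\nu_j$. Define

$$\underline{\mathcal T}=\min_{\text{feasible}}\sum_{i,j}\underline c_{ij}\pi_{ij},\qquad \overline{\mathcal T}=\min_{\text{feasible}}\sum_{i,j}\overline c_{ij}\pi_{ij}. \tag{2}$$

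These are programs (9) and (8) of [7], with exact ranges and exact masses. Taking infima over all pairs of pavings with $n,m\le N$, we set

$$L_N=\inf(\mathcal T-\underline{\mathcal T}),\qquad U_N=\inf(\overline{\mathcal T}-\mathcal T),\qquad W_N=\inf(\overline{\mathcal T}-\underline{\mathcal T}).$$

In particular $W_N\ge L_N+U_N$.

**Remark 1** Theorem 3 of [7] replaces the masses by upper estimates in the dual of the second program. That step is not valid in general. Take $c=|x-y|^2$, $\mu\ne\nu$, a common grid of step $h$, and $\overline\mu_i=\overline\nu_i=\max(\mu_i,\nu_i)$. The resulting value is at most $2dh^2$, which is below $\mathcal T$ for small $h$. A safe alternative is to use probability vectors with total $\ell^1$ error at most $\eta$ and to widen each bound by $\eta\operatorname{osc}c$. This is valid because optimal dual vectors can be chosen with oscillation at most $\operatorname{osc}c$.

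For continuous functions $\varphi$ on $X$ and $\psi$ on $Y$, define the *slack*

$$D(x,y)=c(x,y)-\varphi(x)-\psi(y).$$

The pair is *conjugate* if $\varphi=\min_y[c(\cdot,y)-\psi(y)]$ and $\psi=\min_x[c(x,\cdot)-\varphi(x)]$. Then $D\ge0$, both functions inherit the modulus of continuity of $c$, and their oscillations are at most $\operatorname{osc}c$.

A conjugate pair is *optimal* if $\int\varphi\,d\mu+\int\psi\,d\nu=\mathcal T$. Optimal pairs exist, and a plan is optimal exactly when it is concentrated on $\{D=0\}$ [13, Theorem 5.10].

Suppose that $c$ is $C^1$, that $D\ge0$, and that $\varphi$ is differentiable at an interior point $x$. Then

$$D(x,y)=0\ \Longrightarrow\ \nabla\varphi(x)=\nabla_xc(x,y). \tag{3}$$

The symmetric statement holds for $\psi$.

**Lemma 1** *If $D\ge0$ and $(\pi_{ij})$ is feasible, then*

$$\underline{\mathcal T}\ge\sum_i\mu_i\inf_{X_i}\varphi+\sum_j\nu_j\inf_{Y_j}\psi, \tag{4}$$

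$$\overline{\mathcal T}-\underline{\mathcal T}\le\sum_{i,j}\pi_{ij}\Big(\operatorname*{osc}_{X_i}\varphi+\operatorname*{osc}_{Y_j}\psi+\sup_{X_i\times Y_j}D\Big). \tag{5}$$

*Proof* The inequality $\underline c_{ij}\ge\inf_{X_i}\varphi+\inf_{Y_j}\psi$ gives (4). Multiply $\overline c_{ij}\le\sup_{X_i}\varphi+\sup_{Y_j}\psi+\sup_{X_i\times Y_j}D$ by $\pi_{ij}$, sum, and subtract (4) to get (5). □

## 3 Best lower bound of the optimal value

This section reduces the best lower bound to quantization on the real line. Subsection 3.1 contains two lemmas, and Subsection 3.2 contains the theorem.

### 3.1 Quantization of a potential

For a finite set $S\subset\mathbb R$, let $\delta_S(t)=\inf\{t-s:s\in S,\ s\le t\}$, with $\inf\emptyset=+\infty$. For a probability density $\rho$ on a compact interval $I$, put

$$J(\rho)=\frac12\Big(\int\sqrt\rho\,dt\Big)^2.$$

The first lemma is a one-sided form of the Bennett–Zador formula (see [10]).

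**Lemma 2**

*(a) $\limsup_{N}\,N\inf_{\#S\le N}\int\delta_S\,\rho\,dt\le J(\rho)$.*

*(b) If $\#S_N\le N$ and probability measures $\theta_N$ converge to $\rho\,dt$ in total variation, then $\liminf_N N\int\delta_{S_N}\,d\theta_N\ge J(\rho)$. This also holds along subsequences.*

*Proof* (a) Let $w$ be a step function of integral $1$, equal to $w_k>0$ on intervals $I_k$ which partition $I$. Split $I_k$ into $\lfloor Nw_k\lambda(I_k)\rfloor$ equal intervals, and let $S_N$ consist of their left endpoints. The sawtooth functions $N\delta_{S_N}$ are bounded on $I$ and converge weak-* to $1/(2w)$.

Hence the upper limit is at most $\frac12\int_Iw\cdot\int_I\rho/w$. By homogeneity, this holds for every positive step function $w$. Let $w\ge\eta$ tend to $\sqrt\rho+\eta$ in $L^1$ and almost everywhere, and then let $\eta\to0$.

(b) The density $\rho_N$ of the absolutely continuous part of $\theta_N$ tends to $\rho$ in $L^1$. Let $r$ be a step function, equal to $r_k\ge0$ on intervals $I_1,\dots,I_K$ which partition $I$. Put $E_k=\{t\in I_k:\rho_N(t)\ge r_k\}$ and $n_k=\#(S_N\cap I_k)$.

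The set $\{t\in I_k:\delta_{S_N}(t)\le s\}$ has measure at most $(n_k+1)s$. Therefore $\int_{E_k}\delta_{S_N}\ge\lambda(E_k)^2/(2n_k+2)$. By the Cauchy–Schwarz inequality,

$$\int\delta_{S_N}\,d\theta_N\ge\frac{\big(\sum_k\sqrt{r_k}\,\lambda(E_k)\big)^2}{2(N+K)}.$$

Since $\liminf\lambda(E_k)\ge\lambda(I_k\cap\{\rho>r_k\})$, the lower limit in (b) is at least $\frac12\big(\int_{\{\rho>r\}}\sqrt r\big)^2$. Take for $r$ the dyadic averages of $(1-\eta)\rho$. They converge almost everywhere, so Fatou's lemma gives the bound $(1-\eta)J(\rho)$ for each $\eta\in(0,1)$. □

Results like the next one are classical in the study of image measures [6]. We include a proof of the version we need.

**Lemma 3** *Let $\varphi_N$ be uniformly Lipschitz on $X$, with $\varphi_N\to\varphi$ uniformly and $\nabla\varphi_N\to\nabla\varphi$ almost everywhere. Suppose that $\nabla\varphi\ne0$ $\mu$-almost everywhere. Then $\varphi_\#\mu$ has a density, and $(\varphi_N)_\#\mu\to\varphi_\#\mu$ in total variation.*

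*Proof* If $Z\subset\mathbb R$ is negligible, the coarea formula gives $\int_{\varphi^{-1}(Z)}|\nabla\varphi|=0$. Thus $\mu(\varphi^{-1}(Z))=0$.

Fix $\eta>0$. There is a smooth field $V$, compactly supported in the interior of $X$, with $\|f-V\cdot\nabla\varphi\|_1\le\eta$. To obtain it, approximate $f\nabla\varphi\,|\nabla\varphi|^{-2}\mathbf 1_{\{|\nabla\varphi|>t\}}$ in $L^1$, for a small $t>0$.

Let $\chi$ be continuous with $|\chi|\le1$, and let $\Xi'=\chi$. Then $\int\chi(\varphi_N)\,V\cdot\nabla\varphi_N=-\int\Xi(\varphi_N)\operatorname{div}V$, and likewise for $\varphi$. Consequently,

$$\Big|\int(\chi(\varphi_N)-\chi(\varphi))\,d\mu\Big|\le2\eta+\|V\cdot(\nabla\varphi_N-\nabla\varphi)\|_1+\|\varphi_N-\varphi\|_\infty\|\operatorname{div}V\|_1 .$$

The right side does not depend on $\chi$ and tends to $2\eta$. □

### 3.2 Convergence

**Theorem 1 (Best lower bound)**

*(i) For every continuous cost, $L_N\le2\operatorname{osc}(c)/N$.*

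*(ii) Suppose that $c$ is $C^1$ and that, for some optimal plan $\pi$, both $\nabla_xc$ and $\nabla_yc$ are nonzero $\pi$-almost everywhere. Then for each optimal pair the measures $\varphi_\#\mu$ and $\psi_\#\nu$ have densities $\rho_\varphi$ and $\rho_\psi$, and*

$$\lim_{N\to\infty}NL_N=\min_{(\varphi,\psi)\text{ optimal}}\big[J(\rho_\varphi)+J(\rho_\psi)\big]>0 .$$

*Proof* (i) Take an optimal pair. Divide the range of each potential into $N$ equal intervals, use their preimages as cells, and apply (4).

(ii) By (3), every optimal pair has $\nabla\varphi\ne0$ $\mu$-almost everywhere and $\nabla\psi\neq0$ $\nu$-almost everywhere. The densities therefore exist. Take as cells the level sets of $\varphi-\delta_S(\varphi)$ and of $\psi-\delta_{S'}(\psi)$. Then (4) gives

$$\mathcal T-\underline{\mathcal T}\le\int\delta_S\,\rho_\varphi+\int\delta_{S'}\,\rho_\psi .$$

By Lemma 2(a), $\limsup NL_N\le J(\rho_\varphi)+J(\rho_\psi)$ for every optimal pair.

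For the converse, work along a subsequence realizing $\liminf NL_N$. Choose pavings with $n,m\le N$ and $\mathcal T-\underline{\mathcal T}\le L_N+N^{-2}$. By linear programming duality, there are numbers $a_i,b_j$ with

$$a_i+b_j\le\underline c_{ij},\qquad \underline{\mathcal T}=\sum_i a_i\mu_i+\sum_j b_j\nu_j .$$

Define

$$\varphi_N(x)=\min_j\inf_{y\in Y_j}[c(x,y)-b_j],\qquad\psi_N(y)=\min_{x\in X}[c(x,y)-\varphi_N(x)].$$

Then $\varphi_N\ge a_i$ on $X_i$ and $\psi_N\ge b_j$ on $Y_j$, and the pair is conjugate. In particular,

$$\underline{\mathcal T}\le\int\varphi_N\,d\mu+\int\psi_N\,d\nu\le\mathcal T. \tag{6}$$

With $S_N=\{a_i\}$ and $S'_N=\{b_j\}$, it follows that

$$\mathcal T-\underline{\mathcal T}\ge\int\delta_{S_N}(\varphi_N)\,d\mu+\int\delta_{S'_N}(\psi_N)\,d\nu. \tag{7}$$

Shift the $a_i$ and the $b_j$ by opposite constants so that $\varphi_N(0)=0$. A further subsequence converges uniformly to a conjugate pair $(\varphi,\psi)$, which is optimal by (6) and (i).

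Let $x$ be an interior point where $\varphi$ and all the $\varphi_N$ are differentiable. Let $y_N$ minimize $c(x,\cdot)-\psi_N$. Every cluster point of $(y_N)$ minimizes $c(x,\cdot)-\psi$. By (3), $\nabla\varphi_N(x)=\nabla_xc(x,y_N)\to\nabla\varphi(x)$. The same argument applies to $\psi_N$.

Lemma 3, Lemma 2(b) and (7) now give $\liminf NL_N\ge J(\rho_\varphi)+J(\rho_\psi)$ for this optimal pair. Hence the limit exists and the minimum is attained. It is positive because $\rho_\varphi$ is a probability density. □

## 4 Best upper bound of the optimal value

This section proves that the upper bound cannot follow the rate $1/N$ when $d\ge2$ and the problem is nondegenerate. We fix an optimal pair $(\varphi,\psi)$ and write $\Delta=\overline{\mathcal T}-\mathcal T$.

### 4.1 Arbitrary cells

For a Borel set $K\subset X\times Y$ and $\varepsilon>0$, put

$$V(K,\varepsilon)=\sup_{y\in Y,\ a\in\mathbb R}\mu\{x:(x,y)\in K,\ D(x,y)\le\varepsilon,\ |\varphi(x)-a|\le\varepsilon\}.$$

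**Lemma 4** *For any two pavings,*

$$\sum_i\int_{X_i}\big(\sup_{X_i}\varphi-\varphi\big)\,d\mu\le\Delta. \tag{8}$$

*Moreover, there is $\gamma\in\Gamma(\mu,\nu)$ with $\int D\,d\gamma\le\Delta$ such that, for all $K$ and $\varepsilon$,*

$$\gamma(K)\le\Delta/\varepsilon+n\,V(K,\varepsilon). \tag{9}$$

*Proof* Let $(\pi_{ij})$ attain $\overline{\mathcal T}$. Set

$$\gamma=\sum_i\mu|_{X_i}\otimes\eta_i,\qquad\eta_i=\sum_j\frac{\pi_{ij}}{\mu_i\nu_j}\,\nu|_{Y_j}.$$

Each $\eta_i$ is a probability measure, and $\gamma\in\Gamma(\mu,\nu)$. On $X_i\times Y_j$, define $e(x,y)=\overline c_{ij}-\varphi(x)-\psi(y)$. Then $\int e\,d\gamma=\Delta$ and $e\ge D$.

For $x'\in X_i$ and $y\in Y_j$ we have $\overline c_{ij}\ge c(x',y)\ge\varphi(x')+\psi(y)$. Hence also $e\ge\sup_{X_i}\varphi-\varphi(x)$. Integration gives the first two claims.

Markov's inequality gives $\gamma(e>\varepsilon)\le\Delta/\varepsilon$. By Fubini's theorem, each term $\mu|_{X_i}\otimes\eta_i$ gives mass at most $V(K,\varepsilon)$ to $K\cap\{e\le\varepsilon\}$. This proves (9). □

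**Definition 2** An interior point of $X\times Y$ is *regular* if $c$ is $C^2$ near it and, at this point, $\nabla_xc\ne0$ and the vectors $\nabla_xc,\nabla_x\partial_{y_1}c,\dots,\nabla_x\partial_{y_d}c$ span $\mathbb R^d$.

The regular points form an open set. The spanning condition holds whenever the mixed Hessian is invertible.

For $c=|x-y|^p$ with $p>0$, every interior point off the diagonal is regular. Indeed, $\nabla_xc$ is a nonzero multiple of $x-y$, and the mixed Hessian is a nonzero multiple of the identity on $(x-y)^\perp$.

**Theorem 2 (Saturation)** *Suppose that every optimal plan gives positive mass to the regular points. Then there is $\kappa>0$ such that, for all pavings and whatever the value of $m$,*

$$\overline{\mathcal T}-\mathcal T\ge\kappa\,n^{-2/(d+1)}.$$

*This applies to $c=|x-y|^p$ for every $p>0$ and all $\mu\ne\nu$.*

*Proof* Suppose that a sequence of pavings satisfies $n_k^{2/(d+1)}\Delta_k\to0$. Then $\Delta_k\to0$. Along a subsequence, the plans $\gamma_k$ of Lemma 4 converge weakly to a plan $\pi$ with $\int D\,d\pi=0$. This plan is optimal, so its support contains a regular point $(x_0,y_0)$.

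*Local coordinates.* After renumbering the coordinates of $y$, the map

$$F_y(x)=\big(c(x,y),\partial_{y_1}c(x,y),\dots,\partial_{y_{d-1}}c(x,y)\big)$$

has an invertible differential at $x_0$ for $y=y_0$. Choose small open balls $A\ni x_0$ and $B\ni y_0$, inside $X$ and $Y$, such that on $A\times B$

$$\|dF_{y_0}(x_0)^{-1}dF_y(x)-\mathrm{Id}\|\le\tfrac12$$

and the Hessian of $c$ is bounded by some $M$. The maps $F_y$, $y\in B$, are then injective on $A$, with Jacobians uniformly bounded away from zero. Write $\pi(A\times B)=3\theta>0$.

*Choice of $K$.* For $y\in B$, let $\psi_A(y)=\inf_{x\in A}[c(x,y)-\varphi(x)]$. Then $\psi_A\ge\psi$, and $\psi_A-\frac M2|y|^2$ is concave. By Alexandrov's theorem, $\psi_A$ has a second-order expansion almost everywhere.

Let $G_R$ be the set of $y\in B$, at distance more than $1/R$ from $\partial B$, where $\psi_A$ is differentiable and

$$\psi_A(y+z)\ge\psi_A(y)+\nabla\psi_A(y)\cdot z-R|z|^2\quad\text{for }|z|\le1/R .$$

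These sets increase to almost all of $B$. Fix $R$ with $\nu(B\setminus G_R)\le\theta$ and $\mu(f>R)\le\theta$. Put $K=(A\cap\{f\le R\})\times G_R$. Since $A\times B$ is open and the marginals are fixed,

$$\liminf_k\gamma_k(K)\ge\theta. \tag{10}$$

*Volume estimate.* Let $(x,y)\in K$ satisfy $D(x,y)\le\varepsilon\le R^{-2}$. For $|z|=\sqrt\varepsilon$,

$$0\le c(x,y+z)-\varphi(x)-\psi_A(y+z)\le\varepsilon+\big(\nabla_yc(x,y)-\nabla\psi_A(y)\big)\cdot z+(M+R)\varepsilon .$$

Choosing the direction of $z$ gives $|\nabla_yc(x,y)-\nabla\psi_A(y)|\le(1+M+R)\sqrt\varepsilon$. If also $|\varphi(x)-a|\le\varepsilon$, then $|c(x,y)-a-\psi(y)|\le2\varepsilon$.

Thus $F_y(x)$ lies in a box, depending only on $y$ and $a$, with one side of order $\varepsilon$ and $d-1$ sides of order $\sqrt\varepsilon$. Since $f(x)\le R$, a change of variables gives

$$V(K,\varepsilon)\le C\varepsilon^{(d+1)/2}.$$

Finally, choose $\varepsilon_k>0$ with $\Delta_k/\varepsilon_k\to0$ and $n_k^{2/(d+1)}\varepsilon_k\to0$. Then (9) gives $\gamma_k(K)\to0$, contradicting (10).

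For the last assertion, a plan between distinct measures cannot be concentrated on the diagonal, and the boundary of $X\times Y$ is negligible for every plan. □

### 4.2 Boxes and mass at rest

The cells usually handled in interval analysis are boxes, that is, products of intervals. The next result shows that choosing their sizes and aspect ratios adaptively does not in general improve on a regular grid.

**Proposition 1 (Boxes)** *Suppose that $c$ is $C^1$ and that some optimal plan charges the set where $\partial_{x_1}c,\dots,\partial_{x_d}c$ are all nonzero. Then there is $\kappa>0$ such that $\overline{\mathcal T}-\mathcal T\ge\kappa n^{-1/d}$ whenever the cells $X_i$ are boxes.*

*Proof* By (3), all partial derivatives of $\varphi$ are nonzero on a set of positive $\mu$-measure. Hence there are signs $s_l$, a number $R$ and a Borel set $E\subset\{f\le R\}$ with $\mu(E)=2\theta>0$ such that

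$$\varphi(x+ts_le_l)\ge\varphi(x)+t/R\qquad(x\in E,\ 0\le t\le1/R,\ 1\le l\le d).$$

Here $(e_l)$ is the canonical basis. Let $\varepsilon<R^{-2}$, and let $x\in E\cap X_i$ satisfy $\sup_{X_i}\varphi-\varphi(x)\le\varepsilon$. Then $x+ts_le_l\notin X_i$ for $R\varepsilon<t\le1/R$.

So $x$ lies in a cube of side $R\varepsilon$ at the corner of $X_i$ determined by the signs. By (8) and Markov's inequality,

$$2\theta\le\Delta/\varepsilon+nR(R\varepsilon)^d .$$

Take $\varepsilon=\varepsilon_0n^{-1/d}$ with $\varepsilon_0$ small enough. □

A second obstruction comes from mass that does not move.

**Proposition 2 (Mass at rest)** *Let $c=|x-y|^p$. Suppose that either $p>1$ and an optimal plan charges the diagonal, or $p>0$ and $\mu=\nu$. Then there is $\kappa>0$ such that $\overline{\mathcal T}-\mathcal T\ge\kappa n^{-p/d}$ for all pavings.*

*Proof* We first find $R$ and a Borel set $G$ with $\nu(G)=3\theta>0$ such that

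$$D(x,y)\ge|x-y|^p/R\qquad(x\in X,\ y\in G). \tag{11}$$

If $\mu=\nu$, we use the optimal pair $\varphi=\psi=0$, and (11) is immediate.

In the other case, $Z=\{z:D(z,z)=0\}$ has positive $\nu$-measure. For $z\in Z$, the inequality $D(x,z)+D(z,y)\ge0$ reads

$$D(x,y)\ge c(x,y)-c(x,z)-c(z,y).$$

Fix $\beta>0$ with $2(\frac12+\beta)^p<1$. Let $y\in Z$ be an interior Lebesgue density point of $Z$ where $\psi$ is differentiable. For $x$ near $y$, some $z\in Z$ lies within $\beta|x-y|$ of $(x+y)/2$. Therefore

$$D(x,y)\ge\big(1-2(\tfrac12+\beta)^p\big)|x-y|^p .$$

Moreover, (3) gives $\nabla\psi(y)=0$, and then shows that $D(\cdot,y)$ vanishes only at $y$. By compactness, $\inf_{x\ne y}D(x,y)/|x-y|^p>0$. This holds for $\nu$-almost every $y\in Z$, which proves (11).

Increase $R$ so that $\mu(f>R)\le\theta$, and put $K=\{f\le R\}\times G$. Every plan gives mass at least $2\theta$ to $K$, while (11) gives $V(K,\varepsilon)\le C\varepsilon^{d/p}$. Apply (9) with $\varepsilon=\varepsilon_0n^{-p/d}$ and $\varepsilon_0$ small enough. □

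## 5 Enclosures of optimal width

This section constructs pavings that match the bounds of Section 4. Subsection 5.1 gives a computable construction for smooth costs. Subsection 5.2 treats all power costs, and Subsection 5.3 gives an example.

### 5.1 Smooth costs

Let $c$ be $C^2$, let $k\ge1$ be an integer, and put $h=1/k$. Let $Q_a$ be the $k^d$ cubes of the regular grid, with centres $z_a$. The pavings are built in three steps.

1. Solve the transportation problem with masses $\mu(Q_a)$, $\nu(Q_b)$ and costs $c(z_a,z_b)$. Let $(\sigma_{ab})$ be an optimal solution.
2. For each $a$ with $\mu(Q_a)>0$, choose any $b$ with $\sigma_{ab}>0$. Cut $Q_a$ into $k$ slabs of equal thickness orthogonal to $\nabla_xc(z_a,z_b)$. Make no cut if this vector is zero.
3. Pave $Y$ symmetrically, using $\nabla_yc$.

Each paving consists of at most $k^{d+1}$ convex polytopes.

**Theorem 3 (Slabs)** *Suppose that $f,g\le\Lambda$ and that $|\nabla c|$ and $\|\nabla^2c\|$ are at most $M$. Then the pavings above satisfy*

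$$\overline{\mathcal T}-\underline{\mathcal T}\le C_d\,\Lambda M\,k^{-2},$$

*where $C_d$ depends only on $d$. In particular, $W_N=O(N^{-2/(d+1)})$.*

*Proof* Let $(u_a),(v_b)$ be an optimal dual solution in step 1. Define

$$\varphi(x)=\min_b[c(x,z_b)-v_b],\qquad\psi(y)=\min_{x\in X}[c(x,y)-\varphi(x)].$$

Then $D\ge0$, $\varphi(z_a)\ge u_a$ and $\psi(z_b)\ge v_b$. By complementary slackness, $D(z_a,z_b)=0$ whenever $\sigma_{ab}>0$.

The next step is a discrete form of an integrated estimate for semiconcave functions (compare [3]). The function $\Phi=\varphi-\frac M2|x|^2$ is concave on $X$, with Lipschitz constant $M'=(1+\sqrt d)M$. Extend it to $\mathbb R^d$ with these two properties, and set

$$s_a=\sum_{l=1}^d\big[2\Phi(z_a)-\Phi(z_a+dh\,e_l)-\Phi(z_a-dh\,e_l)\big].$$

Each bracket is nonnegative. Along a line of centres in direction $e_l$, the sum of the $l$-th brackets telescopes to $2d$ increments of $\Phi$, each at most $M'dh$ in absolute value. There are $dk^{d-1}$ such lines. Since $\mu(Q_a)\le\Lambda h^d$,

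$$\sum_a\mu(Q_a)\,s_a\le2d^3\Lambda M'h^2. \tag{12}$$

Suppose that $\sigma_{ab}>0$, and let $q=\nabla_xc(z_a,z_b)$. The concave function $c(\cdot,z_b)-\psi(z_b)-\frac M2|\cdot|^2$ touches $\Phi$ from above at the interior point $z_a$. Hence $q-Mz_a$ is a supergradient of $\Phi$ at $z_a$, and

$$E(w)=\Phi(z_a)+(q-Mz_a)\cdot w-\Phi(z_a+w)$$

is convex and nonnegative. We have $E(dh\,e_l)+E(-dh\,e_l)\le s_a$. So $E\le s_a$ on the convex hull of the points $\pm dh\,e_l$, which contains $Q_a-z_a$. Returning to $\varphi$, we obtain

$$|\varphi(x)-\varphi(z_a)-q\cdot(x-z_a)|\le r_a:=s_a+Mdh^2\qquad(x\in Q_a). \tag{13}$$

This holds for *every* $b$ with $\sigma_{ab}>0$. The same argument gives numbers $r'_b$ for $\psi$.

Apply (13) with the index chosen in step 2. On a slab of $Q_a$, the function $q\cdot x$ varies by at most $M\sqrt d\,h^2$. Thus $\varphi$ oscillates by at most $2r_a+Mdh^2$ on that slab, and similarly for $\psi$.

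Taylor's formula for $c$ at $(z_a,z_b)$, together with (13), also gives

$$D\le r_a+r'_b+Mdh^2\quad\text{on }Q_a\times Q_b,\text{ whenever }\sigma_{ab}>0.$$

For slabs $X_i\subset Q_a$ and $Y_j\subset Q_b$, put $\pi_{ij}=\sigma_{ab}\mu_i\nu_j/(\mu(Q_a)\nu(Q_b))$. This matrix is feasible, so (5) gives

$$\overline{\mathcal T}-\underline{\mathcal T}\le3\sum_a\mu(Q_a)r_a+3\sum_b\nu(Q_b)r'_b+3Mdh^2 .$$

We conclude by (12), its analogue for $\psi$, and $\Lambda\ge1$. □

**Remark 2** Exact ranges of $c$ are not needed. On each product of cubes, $c$ differs from its first-order Taylor polynomial by at most $Mdh^2$. The range of that polynomial on a product of slabs is found by linear programming. This gives guaranteed bounds within $O(h^2)$ of $\underline c_{ij}$ and $\overline c_{ij}$, so the order is unchanged.

### 5.2 Power costs

We now allow unbounded densities and costs that are singular on the diagonal.

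**Theorem 4 (Power costs)** *Let $c=|x-y|^p$ with $p>0$, and put $\alpha=\min\{p/d,\,2/(d+1)\}$. There is $C=C(p,d)$ such that, for all absolutely continuous $\mu,\nu$ and all $N\ge1$,*

$$W_N\le CN^{-\alpha}.$$

*Proof* If $p\le1$, then $\alpha=p/d$. A regular grid of step $h$ satisfies $\overline c_{ij}-\underline c_{ij}\le(2\sqrt d\,h)^p$, which proves the claim.

Assume $p>1$. Below, $C$ and the constants implicit in $\asymp$ depend only on $p$ and $d$.

Fix an optimal pair and an optimal plan $\pi$. Let $\Sigma$ be the set of interior points $(x,y)$ where $D=0$ and both potentials are differentiable. Then $\pi(\Sigma)=1$. By (3) and strict convexity, each coordinate of a point of $\Sigma$ determines the other. Disjoint Borel subsets of $\Sigma$ therefore have disjoint Borel projections.

*Geometry of $\Sigma$.* Define

$$H(\xi,v)=|\xi+v|^p+|\xi-v|^p-2|\xi|^p,\qquad G(a,t)=(a+t)^{p-2}t^2,$$

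with $G(0,0)=0$. We have $H(\xi,v)\asymp G(|\xi|,|v|)$. To check this, normalize $|\xi|+|v|=1$. For $|v|\le\frac14$, use Taylor's formula and the positive definite Hessian of $|\cdot|^p$. For $|v|\ge\frac14$, use strict convexity and compactness. Note also that $G(a,Kt)\ge K\,G(a,t)$ for $K\ge1$.

Take $(x,y),(x',y')\in\Sigma$, with midpoints $z,z'$ and displacements $w=x-y$, $w'=x'-y'$. Put $u=z-z'$, $v=(w-w')/2$ and $\xi=(w+w')/2$. Then $x-y'=\xi+u$ and $x'-y=\xi-u$, so

$$0\le D(x,y')+D(x',y)=H(\xi,u)-H(\xi,v).$$

It follows that

$$|w-w'|\le C|z-z'|,\qquad D(x,y')\le C\,G(|\xi|,|z-z'|). \tag{14}$$

The first inequality is the known shortening lemma for power costs ([13, Theorem 8.23]; see also [11]). Parametrizing a plan by its midpoints is Minty's device, used for quantization in [9].

For a half-open dyadic cube $Q\subset[0,1)^d$ of side $\ell$, let $\Sigma_Q$ be the set of points of $\Sigma$ whose midpoint is in $Q$. If it is nonempty, put $r=r_Q=\ell+\sup_{\Sigma_Q}|w|$.

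By (14), $r\asymp\ell+|w|$ at every point of $\Sigma_Q$, and the projections $X_Q$, $Y_Q$ of $\Sigma_Q$ have diameter at most $C\ell$. We use (14) again, and the inequality $\varphi(x')-\varphi(x)\le c(x',y)-c(x,y)$ for $(x,y)\in\Sigma$, with its analogue for $\psi$. They give

$$\sup_{X_Q\times Y_Q}D\le Cr^{p-2}\ell^2,\qquad\operatorname*{osc}_{X_Q}\varphi+\operatorname*{osc}_{Y_Q}\psi\le Cr^{p-1}\ell. \tag{15}$$

*Construction.* Fix $\varepsilon>0$, small enough that $r^{p-2}\ell^2>\varepsilon$ for the unit cube. This smallness depends only on $p$ and $d$. Starting from the unit cube, discard each cube with $\Sigma_Q=\emptyset$, and subdivide each cube with $r^{p-2}\ell^2>\varepsilon$. The process stops, because $r^{p-2}\ell^2\le C\ell^{\min(p,2)}$.

For each terminal cube, cut $X_Q$ by the levels of $\varphi$ and $Y_Q$ by the levels of $\psi$, with step $\varepsilon$. The resulting cells form two pavings. The feasible matrix $\pi(X_i\times Y_j)$ vanishes unless both cells come from the same cube. By (5) and (15),

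$$\overline{\mathcal T}-\underline{\mathcal T}\le C\varepsilon .$$

*Number of cells.* A terminal cube contributes at most $1+Cr^{p-1}\ell/\varepsilon\le Cr/\ell$ cells to each paving. Its parent was subdivided and has a comparable value of $r$. Hence $r^{p-2}\ell^2\ge\varepsilon/C$, that is,

$$1\le r/\ell\le C(r^p/\varepsilon)^{1/2}.$$

In particular $\varepsilon^{1/p}/C\le r\le C$. Therefore

$$\frac r\ell=\ell^d\,\frac{(r/\ell)^{d+1}}{r^d}\le C\ell^d\,\varepsilon^{-(d+1)/2}\,r^{\,p(d+1)/2-d}\le C\ell^d\max\{\varepsilon^{-(d+1)/2},\varepsilon^{-d/p}\}.$$

The terminal cubes are disjoint, so their volumes $\ell^d$ sum to at most $1$. Each paving thus has at most $C\varepsilon^{-1/\alpha}$ cells. This proves the theorem for large $N$. For the remaining $N$, use $W_N\le\operatorname{osc}c=d^{p/2}$. □

Combining Theorems 2 and 4 with Proposition 2 gives the following result. Here the constants in $\asymp$ may depend on $\mu$ and $\nu$, but not on $N$.

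**Corollary 1 (Threshold)** *Let $c=|x-y|^p$, and let $\mu,\nu$ be absolutely continuous.*

*(i) If $p\ge2d/(d+1)$ and $\mu\ne\nu$, then $U_N\asymp W_N\asymp N^{-2/(d+1)}$.*

*(ii) If $1<p<2d/(d+1)$ and the optimal plan charges the diagonal, then $U_N\asymp W_N\asymp N^{-p/d}$.*

*(iii) For no $p>0$ can the exponent $\alpha$ of Theorem 4 be increased.*

Case (ii) occurs with $\mu\ne\nu$. Take $\mu=\lambda$, and let $\nu$ be its image under $x\mapsto(t(x_1),x_2,\dots,x_d)$. Here $t\ne\mathrm{id}$ is an increasing diffeomorphism of $[0,1]$ which is the identity on $[0,\frac12]$. This map is optimal, because $|x-y|\ge|x_1-y_1|$ and monotone maps are optimal on the line. So for $d\ge2$ the threshold in (i) cannot be lowered.

### 5.3 An academic example

Consider the $d$-fold product of the example in [7, Subsection 3.2]:

$$c=|x-y|^2,\qquad\mu=dx,\qquad\nu=\prod_{l=1}^d\tfrac32(1-y_l^2)\,dy .$$

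The optimal plan is given by $x_l=\frac32y_l-\frac12y_l^3$, and $\mathcal T=2d/105$. Each coordinate $x_l-y_l=\frac12y_l(1-y_l^2)$ is nonzero almost everywhere. Theorems 1 to 3 and Proposition 1 therefore apply. The least number of cells needed for an accuracy $\varepsilon$ has the following exact order.

| Goal | Cells allowed | Number of cells | For $d=3$ |
|---|---|---|---|
| Upper bound, or full enclosure | Boxes | $\varepsilon^{-d}$ | $\varepsilon^{-3}$ |
| Upper bound, or full enclosure | Convex, or Borel | $\varepsilon^{-(d+1)/2}$ | $\varepsilon^{-2}$ |
| Lower bound alone | Borel | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

For $d=1$, the optimal pair is unique up to constants, with $\varphi'(x)=-\psi'(y)=y(1-y^2)$ along the plan. Both potentials are monotone. With $\mathrm B$ the Euler beta function,

$$\int\sqrt{\rho_\varphi}=\int_0^1\sqrt{f|\varphi'|}\,dx=\tfrac34\,\mathrm B(\tfrac34,\tfrac52),\qquad\int\sqrt{\rho_\psi}=\int_0^1\sqrt{g|\psi'|}\,dy=\tfrac8{21}\sqrt{\tfrac32}.$$

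Theorem 1 then gives

$$\lim_{N\to\infty}NL_N=\tfrac9{32}\,\mathrm B(\tfrac34,\tfrac52)^2+\tfrac{16}{147}\approx0.2237 .$$

## 6 Conclusion

We have determined the best order of the cellwise enclosure for nondegenerate $C^2$ costs with bounded densities, and for the costs $|x-y|^p$ with $p\ge2d/(d+1)$ and distinct absolutely continuous measures. In both cases the order is $N^{-2/(d+1)}$, and for $d\ge2$ it is dictated by the upper bound. In the smooth case, one preliminary linear program and a subdivision into slabs are enough to reach it.

Three questions remain open. We do not know whether $N^{2/(d+1)}U_N$ has a limit when $d\ge2$. For $1<p<2d/(d+1)$ and no mass at rest, our results only place $W_N$ between the orders $N^{-2/(d+1)}$ and $N^{-p/d}$. Finally, we do not know whether pavings with lower-bound error $O(1/N)$ can be found more cheaply than by first solving (1) to that accuracy.
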